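\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{col}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem*{definition}{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Stochastic Separation Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An error of an Artificial Intelligence system can be corrected in one shot if a hyperplane cuts the faulty sample off from the samples that are handled correctly. The stochastic separation theorems of Gorban and Tyukin supply such hyperplanes, with explicit thresholds and probabilities, for exponentially many points drawn uniformly from a ball or from a product distribution in a cube. We give a shorter, self-contained proof that keeps or improves every constant. For the ball, the estimates for pairs of points all come from completing one square. For the cube, the geometric construction of the original proof is removed, and a one-dimensional projection takes its place. The exponent in the admissible sample size then becomes linear, rather than quadratic, in the variance of the coordinates.
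\end{abstract}

\end{frontmatter}

\section{Introduction}

Retraining a large Artificial Intelligence system after each mistake is expensive. It is much cheaper to recognise the faulty situation by a linear discriminant \citep{Fisher1936} and to override the answer there \citep{GRBT2016}. \citet{GT2017} justified this procedure by their stochastic separation theorems: for the uniform distribution in a ball (their Theorem~1) and for product distributions in a cube (their Theorem~2), an exponentially large sample is very likely to have each of its points cut off from the others by an explicit hyperplane.

Their proof encloses a spherical cap in an auxiliary ball. For the uniform distribution this gives a volume estimate, and a further argument with a tangent line controls the angles between the points (see \citealp{GT2018}, for details). For the cube the route is longer. The points are first confined to a spherical layer, and a cap of that layer is enclosed in a ball. A second concentration radius is then computed about the centre of this ball, which has to lie in the cube. Finally, the inequality of \citet{Hoeffding1963} is applied to the squared distance from that centre.

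Other short arguments give related statements. The excluded-ball argument of \citet{GGGMT2018}, which goes back to \citet{Elekes1986} and \citet{BF1988}, is very efficient for separability in the ball. It matches the original bounds for a threshold $r$ only at $r=1/\sqrt2$, and it does not give the estimate of angles. For product distributions, the closest work to ours is that of \citet{TGGP2019}, who already estimate inner products directly. Their bound for a pair of points matches the original one only when the layer parameter $\delta\in(0,2/3)$ is at least $3/5$. \citet{GGT2021} found sharp estimates of Fisher separability for many distributions, and \citet{GGMT2026} treat much wider classes using other hyperplanes.

In this work we prove both original theorems for all admissible values of their parameters. The main observation is that \emph{the product case needs no geometry: the projection of a centred point on any unit vector exceeds $t\ge0$ with probability at most $e^{-2t^2}$, and this is already stronger than the estimate obtained from the auxiliary ball.} In the uniform case the gain is more modest. We keep the auxiliary ball, but one line of algebra replaces both geometric arguments, and two of the three original inequalities merge into one that is stronger than either. The tools are classical, and everything we use beyond elementary probability and calculus is proved below.

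\section{Preliminaries}

\subsection{Notation}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm in $\Real^n$, and $\mathbb{B}_n$ for the closed unit ball. The points $\bx_1,\dots,\bx_M$ are independent copies of a random vector $\bx$ with mean $\overline{\bx}$. Put
\[
\bz=\bx-\overline{\bx},\qquad \bz_j=\bx_j-\overline{\bx},\qquad \bu_j=\bz_j/\|\bz_j\|,
\]
with $\bu_j=(1,0,\dots,0)$ if $\bz_j=0$. The symbol $\bv=(v_1,\dots,v_n)$ denotes a non-random unit vector.

\subsection{Linear Separability of Sets}

\begin{definition}
The sample $\bx_1,\dots,\bx_M$ is \emph{linearly separable} if for every $j$ some linear functional is strictly larger at $\bx_j$ than at all $\bx_i$ with $i\neq j$.
\end{definition}

We always use the functional $(\cdot,\bu_j)$, so it suffices that $(\bz_i,\bu_j)<\|\bz_j\|$ for $i\neq j$. For such $i$ and $j$, the point $\bz_i$ is independent of $\bu_j$. Conditioning on $\bx_j$ therefore shows that \emph{a probability bound for $(\bz,\bv)$-events that holds for every $\bv$ remains true with $\bz_i$ and $\bu_j$ in place of $\bz$ and $\bv$.} Theorems~\ref{th:ball} and~\ref{th:cube} are obtained by adding up bounds of this kind.

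\section{Main Results}

First let $\bx$ be uniform in $\mathbb{B}_n$, so that $\bz=\bx$. Fix $0<r<1$, put $\rho=\sqrt{1-r^2}$, and let
\[
F(\bv)=\{\boldsymbol{y}\in\mathbb{B}_n:\ \|\boldsymbol{y}\|\ge r,\ (\boldsymbol{y},\bv)\ge r\|\boldsymbol{y}\|\}.
\]
If $\boldsymbol{y}\in F(\bv)$ and $s=\|\boldsymbol{y}\|$, then $0\le s-r^2\le\rho^2$, and so
\begin{equation}\label{eq:square}
\|\boldsymbol{y}-r\bv\|^2\le s^2-2r^2s+r^2=(s-r^2)^2+r^2\rho^2\le\rho^4+r^2\rho^2=\rho^2 .
\end{equation}
Thus $F(\bv)$ lies in the ball of radius $\rho$ about $r\bv$. The cap $\{\boldsymbol{y}\in\mathbb{B}_n:(\boldsymbol{y},\bv)\ge r\}$ is a subset of $F(\bv)$ on one side of a hyperplane through $r\bv$, so it lies in half of that ball. Comparing volumes, we get
\begin{equation}\label{eq:volumes}
\PP(\|\bx\|\le r)=r^n,\qquad \PP(\bx\in F(\bv))\le\rho^n,\qquad \PP((\bx,\bv)\ge r)\le\tfrac12\rho^n .
\end{equation}

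\begin{theorem}\label{th:ball}
For independent uniform points $\bx_1,\dots,\bx_M$ of $\mathbb{B}_n$ and $0<r<1$,
\begin{align}
\PP\big(\|\bx_M\|>r \text{ and } (\bx_i,\bu_M)<r \text{ for all } i\neq M\big)&\ge 1-r^n-\tfrac12(M-1)\rho^n,\label{eq:one}\\
\PP\big(\|\bx_j\|>r \text{ for all } j \text{ and } (\bu_i,\bu_j)<r \text{ for all } i\neq j\big)&\ge 1-Mr^n-\tfrac12M(M-1)\rho^n.\label{eq:all}
\end{align}
\end{theorem}

\begin{proof}
The first event fails only if $\|\bx_M\|\le r$ or $(\bx_i,\bu_M)\ge r$ for some $i<M$. Since $(\bu_i,\bu_j)$ is symmetric, the second fails only if $\|\bx_j\|\le r$ for some $j$ or $\bx_i\in F(\bu_j)$ for some $i<j$. Add the bounds (\ref{eq:volumes}).
\end{proof}

This contains all three inequalities of Theorem~1 of \citet{GT2017}. Their first is (\ref{eq:one}). Their second is (\ref{eq:all}) with the condition $(\bx_i,\bu_j)<r$, which follows from $(\bu_i,\bu_j)<r$ because $\|\bx_i\|\le1$. Their third is (\ref{eq:all}) without the factor $\frac12$. The ball in (\ref{eq:square}) is the one they use, and enclosing a cap in a ball is a classical device \citep{Ball1997}.

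For $r=\rho=1/\sqrt2$, the failure probability in (\ref{eq:all}) is at most $\frac12M(M+1)2^{-n/2}\le M^22^{-n/2}$. This gives an exponential sample size.

\begin{col}
Let $0<\vartheta<1$ and $M<\sqrt{\vartheta}\,2^{n/4}$. With probability greater than $1-\vartheta$, a sample of $M$ independent uniform points of $\mathbb{B}_n$ is linearly separable and all its pairwise angles exceed $45^\circ$.
\end{col}

For product distributions we use the same tool as the original proof, the inequality of \citet{Hoeffding1963}, but allow the summands to have different ranges. Its standard proof \citep[cf.][Chapter~2]{BLM2013} is short enough to include.

\begin{prop}\label{pr:H}
Let $Y_1,\dots,Y_n$ be independent, let $Y_k$ take values in an interval of length $\ell_k$, and let $L=\sum_k\ell_k^2>0$. Then, for $t\ge0$,
\[
\PP\Big(\sum_k(Y_k-\EE Y_k)\ge t\Big)\le \exp(-2t^2/L).
\]
\end{prop}

\begin{proof}
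Any distribution on an interval of length $\ell$ stays within $\ell/2$ of the midpoint, so its variance is at most $\ell^2/4$. The function $\psi_k(\lambda)=\ln\EE e^{\lambda(Y_k-\EE Y_k)}$ has $\psi_k(0)=\psi_k'(0)=0$, and $\psi_k''(\lambda)$ is the variance of $Y_k$ after its law is reweighted in proportion to $e^{\lambda Y_k}$. Hence $\psi_k(\lambda)\le\lambda^2\ell_k^2/8$. By independence and Markov's inequality, the probability is at most $\exp(\lambda^2L/8-\lambda t)$ for $\lambda\ge0$. Take $\lambda=4t/L$.
\end{proof}

Now let $\bx$ have independent coordinates in $[0,1]$ with variances $\sigma_k^2$, and suppose that $R_0^2=\sum_k\sigma_k^2>0$. Each coordinate $Z_k$ of $\bz$ has mean zero, ranges over an interval of length $1$, and satisfies $0\le Z_k^2\le1$. Apply Proposition~\ref{pr:H} to $Y_k=Z_k^2$ and to $Y_k=-Z_k^2$, with $L=n$. Then apply it to $Y_k=v_kZ_k$, with $L=\sum_kv_k^2=1$. For $\delta,t\ge0$ the results are
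\begin{align}
\PP\big(\big|\|\bz\|^2-R_0^2\big|>\delta R_0^2\big)&\le2\exp(-2\delta^2R_0^4/n),\label{eq:layer}\\
\PP\big((\bz,\bv)\ge t\big)&\le\exp(-2t^2).\label{eq:proj}
\end{align}

\begin{theorem}\label{th:cube}
Let $\bx_1,\dots,\bx_M$ be independent points from a product distribution in $[0,1]^n$ with $R_0>0$, and let $0<\delta<1$. For any fixed set $I$ of $N$ ordered pairs $(i,j)$ with $i\neq j$,
\begin{equation}\label{eq:cube}
\begin{split}
&\PP\left(1-\delta\le\frac{\|\bz_j\|^2}{R_0^2}\le1+\delta \text{ for all } j \text{ and } \Big(\frac{\bz_i}{R_0},\bu_j\Big)<\sqrt{1-\delta} \text{ for all } (i,j)\in I\right)\\
&\qquad\ge1-2M\exp(-2\delta^2R_0^4/n)-N\exp\big(-2(1-\delta)R_0^2\big).
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Add the bound (\ref{eq:layer}) over the $M$ points, and the bound (\ref{eq:proj}) with $t=\sqrt{1-\delta}\,R_0$ over the $N$ pairs.
\end{proof}

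Theorem~2 of \citet{GT2017} concerns the same event for $0<\delta<2/3$ and two choices of $I$: the $M-1$ pairs $(i,M)$, and all $M(M-1)$ pairs. Its bounds are (\ref{eq:cube}) with the last exponential replaced by $\exp(-2R_0^4(2-3\delta)^2/n)$. Both follow from (\ref{eq:cube}), because $R_0^2\le n/4$ gives
\[
R_0^4(2-3\delta)^2/n\le\big(1-\tfrac32\delta\big)^2R_0^2\le(1-\delta)R_0^2 .
\]
This completes the proof of the two original theorems. Their sample-size corollaries, which are obtained by solving the bounds for $M$, hold unchanged.

The use of a unit vector in (\ref{eq:proj}) is what makes the direct argument strong enough. \citet{TGGP2019} bound $(\bz,\boldsymbol{y})$ uniformly over $\boldsymbol{y}\in[-1,1]^n$ and obtain $\exp(-(1-\delta)^2R_0^4/(2n))$ for each pair. For a unit vector the squared ranges add up to $1$, and the dimension drops out.

If only separability is wanted, the layer estimate (\ref{eq:layer}) can be omitted too. Put $\kappa=1-e^{-2}>0.86$, so that $e^{-2s}\le1-\kappa s$ on $[0,1]$ by convexity. For $i\ne j$, condition on $\bz_j$ and use (\ref{eq:proj}) with $t=\|\bz_j\|$:
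\begin{equation}\label{eq:pair}
\PP\big((\bz_i,\bu_j)\ge\|\bz_j\|\big)\le\EE e^{-2\|\bz\|^2}\le\prod_k(1-\kappa\sigma_k^2)\le e^{-\kappa R_0^2}.
\end{equation}
The idea of averaging a tail bound over the norm appears in \citet{GGT2021} for strongly log-concave distributions. Summing (\ref{eq:pair}) over all pairs gives the following statement.

\begin{col}\label{co:cube}
Let $0<\vartheta<1$ and $M^2\le\vartheta\exp(\kappa R_0^2)$. With probability greater than $1-\vartheta$, a sample of $M$ independent points from the product distribution is linearly separable.
\end{col}

\begin{rem}
If $\sigma_k^2\ge\sigma_0^2$ for all $k$, it is enough that $M^2\le\vartheta\exp(\kappa n\sigma_0^2)$. The original condition, which also places the points in a layer, is $(M+1)^2<\frac13\vartheta\exp(n\sigma_0^4/2)$. For the uniform distribution in the cube ($\sigma_0^2=1/12$), $M=20\,000$ and $\vartheta=0.01$, it requires $n>7300$. Corollary~\ref{co:cube} applies from $n=339$. For a specified distribution, sharper exponents are available \citep{GGT2021}.
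\end{rem}

\citet{GT2017} also state a supplementary result, their Theorem~3, on separation by two neurons. It follows from (\ref{eq:volumes}) by a known binomial estimate (\citealp{GRBT2016}; \citealp[Lemma~1]{TGGP2019}). We include it for completeness and claim no simplification of this step.

\begin{theorem}
In the setting of Theorem~\ref{th:ball}, put $q=\rho^n/2$ and $w=(M-n)q/(1-q)$. Then
\[
\PP\big(\|\bx_M\|>r \text{ and } (\bx_i,\bu_M)<r \text{ for at least } M-n \text{ indices } i\big)\ge(1-r^n)(1-q)^{M-1}\Big(1-\frac{w^n}{n!}\Big)e^{w}.
\]
\end{theorem}

\begin{proof}
Given $\bx_M$, the number $K$ of indices $i<M$ with $(\bx_i,\bu_M)\ge r$ is binomial, with success probability at most $q$. For $M\ge n$,
\[
\frac{\PP(K<n\mid\bx_M)}{(1-q)^{M-1}}\ge\sum_{k<n}\binom{M-1}{k}\Big(\frac{q}{1-q}\Big)^k\ge\sum_{k<n}\frac{w^k}{k!}\ge\Big(1-\frac{w^n}{n!}\Big)e^w,
\]
where the last step is Taylor's formula. For $M<n$, the leftmost term is at least $1$ and the rightmost is at most $(1+|w|^n/n!)e^{-|w|}\le1$. Integrate over the event $\|\bx_M\|>r$.
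\end{proof}

\section{Conclusion}

The original stochastic separation theorems need one estimate for the norm of a point and one for its position relative to a fixed direction. The norm estimate is part of their statements (take $M=1$), so no proof at full strength can omit it. The directional estimate is the single line (\ref{eq:square}) for the ball and the single line (\ref{eq:proj}) for the cube. Carrying the geometry of the ball over to the cube lengthens the proof and weakens the result.

The argument also shows where each hypothesis is used:
\begin{itemize}
\item Theorems~\ref{th:ball} and~\ref{th:cube} require only pairwise independence of the sample points.
\item Theorem~\ref{th:cube} uses the product structure only through (\ref{eq:layer}) and (\ref{eq:proj}), so it holds for every distribution that satisfies these two bounds.
\item Corollary~\ref{co:cube} depends on the product distribution only through the total variance $R_0^2$. Neither the dimension nor the smallest variance enters.
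\end{itemize}

\end{document}
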